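\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bits}{\{0,1\}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\HD}{\mathsf{HD}}
\newcommand{\BS}{\mathsf{BSize}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\Rob}{\mathsf{Rob}}
\newcommand{\ER}{^{\mathrm{ER}}}
\DeclareMathOperator*{\Ex}{\mathbf{E}}

\title{Adversarial Risk under the Uniform Distribution:\\
A Short Proof of the Hamming Ball Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
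\maketitle

\begin{abstract}
We revisit the main theorem of Diochnos, Mahloujifar and Mahmoody on adversarial
perturbations of uniformly random $n$-bit instances. It says that if the error
of a classifier equals the volume of a partial Hamming ball, then an adversary
who may flip $r$ bits can raise the error to at least the volume of the partial
ball whose radius is larger by $r$. The original proof quotes a sharp vertex
isoperimetric inequality for the hypercube.

We prove the full theorem from first principles. The proof is a two-case
induction on the dimension, and its only tool is linearity of expectation. It
uses no compressions, no shadow estimates, no concavity lemma and no
inequalities between binomial coefficients. The idea is to compare the error
region with every $[0,1]$-valued function of the Hamming weight, because this
class, unlike the class of balls, is closed under averaging.
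\end{abstract}

\section{Introduction}

A classifier that is rarely wrong on random instances may be wrong on most
instances once they are slightly perturbed~\cite{Szegedy}. One explanation is
geometric: in high dimension, most points lie near any set of noticeable
measure, and in particular near the set on which the classifier errs. Gilmer et
al.~\cite{Gilmer} developed this explanation for spheres. Diochnos, Mahloujifar
and Mahmoody~\cite{DMM} gave a sharp version for the uniform distribution on
$\bits^n$. It implies that, for large $n$, flipping $1.17\sqrt n$ bits turns an
error of $1\%$ into an error of $50\%$, whatever the classifier.

\paragraph{Our goal.}
The general bound behind these numbers is Theorem~4.7 of~\cite{DMM}. It is
deduced there from Nigmatullin's form~\cite{Nigmatullin} of Harper's vertex
isoperimetric inequality~\cite{Harper}, and essentially all of the difficulty
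lies in that citation. We want a proof that is short even when the
isoperimetry is included.

\paragraph{Related previous work.}
The classical proofs of Harper's inequality repeatedly modify a set, without
enlarging its neighborhood, until it has a recognizable shape. This is true of
the short proof of Frankl and F\"uredi~\cite{FF}, of the proof by
codimension-one compressions (see~\cite{Leader}), and of Frankl's proof by
shifting and induction~\cite{Frankl} (see also~\cite[Section~4.1]{EvenZohar}).
Bollob\'as and Leader~\cite{BL} used fractional set systems to extend the
inequality to down-sets under biased measures. Keevash and Long~\cite{KL}
remarked in 2018 that every proof known to them used some kind of compression.

The work closest to ours is that of Etesami, Gao, Mahloujifar and
Mahmoody~\cite{EGMM}. They reprove Harper's bound for balls without
compressions, by analyzing an adversary who sees the bits one at a time. Their
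induction rests on an explicit piecewise-linear function interpolating binomial
tails, and on its concavity.

\paragraph{Discussion.}
Several of our ingredients are borrowed. Splitting the cube along a coordinate
is classical, and the resulting recursion, inequality~\eqref{eq:slices} below,
is the flip-or-keep choice of the adversary in~\cite{EGMM}. Fractional versions
of balls appear in~\cite{BL}. Averaging $[0,1]$-valued functions is the
familiar mixing of randomized tests in Neyman--Pearson
theory~\cite[Chapter~3]{LR}. What is new, to our knowledge, is to put all such
functions into the induction hypothesis, after which nothing has to be proved
about balls.

\subsection{Our Contribution and Results}

\paragraph{An induction hypothesis that is closed under averaging.}
Let $S_n$ be the sum of $n$ independent fair bits, and let $N(\cA)$ be the set
of points within distance $1$ of $\cA$. Lemma~\ref{lem:main} states that for
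every nonempty $\cA\subseteq\bits^n$ and \emph{every} $f\colon\Z\to[0,1]$,
\[
\frac{|\cA|}{2^n}\ge\Ex[f(S_n)]
\quad\Longrightarrow\quad
\frac{|N(\cA)|}{2^n}\ge\Ex[f(S_n-1)].
\]
The theorem of~\cite{DMM} follows by applying this $r$ times, starting from a
threshold function. The whole argument is in Section~\ref{sec:proofs} and uses
no outside result. Table~\ref{tbl:compare} compares it with earlier routes.

\begin{table}[ht]
\centering
\caption{The main ingredients of the routes to the Hamming ball bound.}
\label{tbl:compare}
\medskip
\small
\begin{tabular}{|l||p{0.62\textwidth}|}\hline
Route & Ingredients\\\hline\hline
Original proof~\cite{DMM} &
Nigmatullin's inequality (quoted); passage from internal to external
boundary\\\hline
Compressions~\cite{FF,Leader,Frankl} &
Operators on sets; proof that they do no harm; termination; analysis of the
compressed sets; an estimate for the partial layer\\\hline
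Fractional systems~\cite{BL} &
Reduction to down-sets; a notion of boundary for fractional systems;
compression of such systems\\\hline
Online attack~\cite{EGMM} &
Induction on $n$; an explicit piecewise-linear bound; its concavity; its
recursion in $n$\\\hline
This work &
Induction on $n$; linearity of expectation\\\hline
\end{tabular}
\end{table}

\paragraph{Bounds on risk and robustness.}
We obtain the risk bound of~\cite{DMM} for every dimension, every positive
initial risk and every integer budget, with no loss. The companion bound on
robustness and the constant $1.17$ follow quickly. These bounds are not new;
the contribution is the proof. Some of the earlier routes also prove things
that the theorem does not assert and that we do not reprove, such as the exact
minimum of $|N(\cA)|$ for each cardinality~\cite{Harper,Leader} and
polynomial-time attacks~\cite{EGMM}.

\section{Definitions of Adversarial Risk and Robustness}\label{sec:defs}

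\paragraph{Notation.}
We write $U_n$ for the uniform distribution on $\bits^n$ and $\HD$ for Hamming
distance. For $\cA\subseteq\bits^n$, put
\[
\vol(\cA)=|\cA|/2^n,\qquad
\cA_r=\{x:\HD(x,y)\le r\text{ for some }y\in\cA\},\qquad
N(\cA)=\cA_1 .
\]
Volumes and neighborhoods are always taken in the cube that contains the set.
Note that $\cA_{r+1}=N(\cA_r)$ for integers $r\ge0$. The random variable $S_n$
is the Hamming weight of a sample from $U_n$. The cube $\bits^0$ has one point,
and $S_0=0$. The standard normal distribution function is $\Phi$.

Throughout, a hypothesis $h$ and a concept $c$ are arbitrary functions from
$\bits^n$ to an arbitrary set of labels. The classes they come from play no
role. We use the error-region definitions of~\cite{DMM}.

\begin{definition}[Error-region risk and robustness]
Let $\cE=\{x:h(x)\ne c(x)\}$ be the error region. The risk, the adversarial
risk with budget $r\ge0$, and the robustness of $h$ are, respectively,
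\[
\Risk(h,c)=\vol(\cE),\qquad
\Risk\ER_r(h,c)=\vol(\cE_r),\qquad
\Rob\ER(h,c)=\Ex_{x\gets U_n}[\HD(x,\cE)].
\]
\end{definition}

\section{Bounds on Risk and Robustness for Every Classifier}

We first state the two theorems and draw their numerical consequences. The
proofs of the theorems, in Section~\ref{sec:proofs}, can be read independently
of the corollaries.

\begin{definition}[Size of a partial Hamming ball]
For an integer $k\ge0$ and $\lambda\in[0,1)$, let
\[
\BS(k,\lambda)=\Pr[S_n<k]+\lambda\Pr[S_n=k]
=2^{-n}\left(\sum_{i=0}^{k-1}\binom ni+\lambda\binom nk\right).
\]
Each $\mu\in[0,1)$ equals $\BS(k,\lambda)$ for exactly one pair $(k,\lambda)$,
denoted $\BS^{-1}(\mu)$. For $k>n$ we have $\BS(k,\lambda)=1$, and we set
$\BS^{-1}(1)=(n+1,0)$.
\end{definition}

\begin{theorem}[{Main theorem; \cite[Theorem~4.7]{DMM}}]\label{thm:risk}
Let $\mu=\Risk(h,c)>0$ and $(k,\lambda)=\BS^{-1}(\mu)$. For every integer
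$r\ge0$,
\[
\Risk\ER_r(h,c)\ge\BS(k+r,\lambda).
\]
\end{theorem}

Equality holds for all $r$ when $\cE$ is a Hamming ball. The corollaries use
the theorem in the following form. If $\Risk(h,c)>0$, then for every real $t$
and integer $r\ge0$,
\begin{equation}\label{eq:threshold}
\Risk(h,c)\ge\Pr[S_n\le t]
\quad\Longrightarrow\quad
\Risk\ER_r(h,c)\ge\Pr[S_n\le t+r].
\end{equation}
This is trivial if the risk is $1$. Otherwise $\Risk(h,c)<\Pr[S_n\le k]$, so
$t<k$, and hence $\BS(k+r,\lambda)\ge\Pr[S_n<k+r]\ge\Pr[S_n\le t+r]$.

The next two statements are Corollaries~4.8 and~4.9 of~\cite{DMM}. We make
explicit the rounding of the budget and the meaning of the limit, which are
suppressed there.

\begin{corollary}[Risk for all $n$]\label{cor:all}
Put $\rho(u)=\sqrt{(n/2)\ln(1/u)}$. Let $\mu=\Risk(h,c)>0$, let
$\mu'\in(0,1)$, and let $r$ be an integer. If $r\ge\rho(\mu)$, then
$\Risk\ER_r(h,c)\ge1/2$. If $r\ge\rho(\mu)+\rho(1-\mu')$, then
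$\Risk\ER_r(h,c)\ge\mu'$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:tails}, we may take $t=n/2-\rho(\mu)$
in~\eqref{eq:threshold}. Now use $\Pr[S_n\le n/2]\ge1/2$, which holds by
symmetry, and $\Pr[S_n\le n/2+\rho(1-\mu')]\ge\mu'$, which is again
Lemma~\ref{lem:tails}.
\end{proof}

\begin{corollary}[Risk for large $n$]\label{cor:large}
Fix $0<\mu<\mu'<1$ and $\gamma>(\Phi^{-1}(\mu')-\Phi^{-1}(\mu))/2$. For all
sufficiently large $n$, every pair $h,c$ with $\Risk(h,c)\ge\mu$ satisfies
$\Risk\ER_{\gamma\sqrt n}(h,c)\ge\mu'$.
\end{corollary}

\begin{proof}
Choose $z$ with $\Phi(z)<\mu$ and $\Phi(z+2\gamma)>\mu'$. Put
$t=(n+z\sqrt n)/2$ and $r=\lfloor\gamma\sqrt n\rfloor$. By
Lemma~\ref{lem:clt}, $\Pr[S_n\le t]\to\Phi(z)$ and
$\Pr[S_n\le t+r]\to\Phi(z+2\gamma)$. Apply~\eqref{eq:threshold}.
\end{proof}

\paragraph{Example.}
Start from risk $0.01$. In every dimension, budgets
$\lceil1.52\sqrt n\rceil$ and $\lceil3.04\sqrt n\rceil$ raise the risk to at
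least $0.5$ and $0.99$, respectively. Since $\Phi^{-1}(0.01)=-2.3263\ldots$,
budgets $1.17\sqrt n$ and $2.34\sqrt n$ suffice for large $n$.

\begin{theorem}[{\cite[Theorem~4.10]{DMM}}]\label{thm:rob}
Let $\mu=\Risk(h,c)>0$ and $(k,\lambda)=\BS^{-1}(\mu)$. Then
\[
\Rob\ER(h,c)\le\sum_{r=0}^{n-k+1}\bigl(1-\BS(k+r,\lambda)\bigr).
\]
\end{theorem}

The corresponding limit bound is Corollary~4.12 of~\cite{DMM}, stated here
with the sign of its first term corrected.

\begin{corollary}[Robustness for large $n$]\label{cor:rob}
Fix $\mu\in(0,1/2]$. As $n\to\infty$, uniformly over all $h,c$ with
$\Risk(h,c)\ge\mu$,
\[
\Rob\ER(h,c)\le
\left(-\frac{\Phi^{-1}(\mu)}2+\mu\sqrt{\frac\pi8}+o(1)\right)\sqrt n .
\]
\end{corollary}

\begin{proof}
Fix $z<\Phi^{-1}(\mu)\le 0$ and put $t=(n+z\sqrt n)/2$. For large $n$ we have
$\Pr[S_n\le t]\le\mu$. Summing tail probabilities and
using~\eqref{eq:threshold},
\[
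\Rob\ER(h,c)=\sum_{r\ge0}\bigl(1-\Risk\ER_r(h,c)\bigr)
\le\sum_{r\ge0}\Pr[S_n-t>r]\le1+\Ex[\max\{S_n-t,0\}].
\]
By Lemma~\ref{lem:clt}, the right side is at most
$\bigl(-z/2+\Phi(z)\sqrt{\pi/8}+o(1)\bigr)\sqrt n$. Let $z$ increase to
$\Phi^{-1}(\mu)$.
\end{proof}

\paragraph{Example.}
For $\mu=0.01$ the constant is $1.1694\ldots$, so the robustness is below
$1.17\sqrt n$ for large $n$. The weaker bound for all $n$
in~\cite[Corollary~4.11]{DMM} needs no isoperimetry. By a standard argument,
Lemma~\ref{lem:tails} with $g=\HD(\cdot,\cE)$ and $s=\Ex[g]$ gives
$\Risk(h,c)\le\exp(-2\Rob\ER(h,c)^2/n)$, so risk $\mu$ forces
$\Rob\ER(h,c)\le\rho(\mu)$.

\subsection{Proofs of Theorems~\ref{thm:risk} and~\ref{thm:rob}}
\label{sec:proofs}

\begin{lemma}\label{lem:main}
Let $\cA\subseteq\bits^n$ be nonempty and let $f\colon\Z\to[0,1]$ be any
function. If $\vol(\cA)\ge\Ex[f(S_n)]$, then
$\vol(N(\cA))\ge\Ex[f(S_n-1)]$.
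\end{lemma}

\begin{proof}
We use induction on $n$, for all $\cA$ and $f$ at once. If $n=0$, then
$\vol(N(\cA))=1$ and the claim holds.

Let $n\ge1$. The slices $\cA^i=\{x\in\bits^{n-1}:(x,i)\in\cA\}$ have volumes
$a=\vol(\cA^0)$ and $b=\vol(\cA^1)$. By symmetry assume $a\ge b$, so that
$\cA^0$ is nonempty. The $0$-slice of $N(\cA)$ contains $N(\cA^0)$, and its
$1$-slice contains both $\cA^0$ and $N(\cA^1)$. Hence
\begin{equation}\label{eq:slices}
2\,\vol(N(\cA))\ge\vol(N(\cA^0))+\max\{a,\ \vol(N(\cA^1))\}.
\end{equation}
Put $m_j=\Ex[f(S_{n-1}+j)]$. Since $S_n$ is $S_{n-1}$ plus an independent fair
bit, we are given $a+b\ge m_0+m_1$, and we must show
$2\,\vol(N(\cA))\ge m_{-1}+m_0$.

\smallskip\noindent\textbf{Case 1: $a\ge m_0$.}
Induction applied to $\cA^0$ and $f$ gives $\vol(N(\cA^0))\ge m_{-1}$. So the
right side of~\eqref{eq:slices} is at least $m_{-1}+a\ge m_{-1}+m_0$.

\smallskip\noindent\textbf{Case 2: $a<m_0$.}
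Then $0\le m_1<b\le a<m_0$. So $\cA^1$ is nonempty too, and for some
$\theta\in(0,1)$,
\[
a=\theta m_0+(1-\theta)m_1,\qquad
b\ge m_0+m_1-a=(1-\theta)m_0+\theta m_1 .
\]
Apply induction to $\cA^0$ with the function
$j\mapsto\theta f(j)+(1-\theta)f(j+1)$, and to $\cA^1$ with the function
$j\mapsto(1-\theta)f(j)+\theta f(j+1)$. Both take values in $[0,1]$, and we get
\[
\vol(N(\cA^0))\ge\theta m_{-1}+(1-\theta)m_0,\qquad
\vol(N(\cA^1))\ge(1-\theta)m_{-1}+\theta m_0 .
\]
These two bounds add up to $m_{-1}+m_0$, and~\eqref{eq:slices} finishes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Define $f\colon\Z\to[0,1]$ by $f(j)=1$ for $j<k$, $f(k)=\lambda$, and $f(j)=0$
for $j>k$. Then $\Ex[f(S_n-r)]=\BS(k+r,\lambda)$, so the claim is that
$\vol(\cE_r)\ge\Ex[f(S_n-r)]$. For $r=0$ both sides equal $\mu$. The step from
$r$ to $r+1$ is Lemma~\ref{lem:main} for the function $j\mapsto f(j-r)$ and the
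set $\cE_r$, which is nonempty because $\mu>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rob}]
The distance to $\cE$ is a nonnegative integer, so by Theorem~\ref{thm:risk},
\[
\Rob\ER(h,c)=\sum_{r\ge0}\Pr_{x\gets U_n}[\HD(x,\cE)>r]
\le\sum_{r\ge0}\bigl(1-\BS(k+r,\lambda)\bigr).
\]
The terms with $k+r>n$ vanish.
\end{proof}

\begin{remark}[Why no concavity lemma is needed]
Suppose the induction hypothesis spoke only of partial balls. In Case~2 one
would have to match each slice with a partial ball and compare the growth of
those two balls with the target. That comparison is the concavity of the
piecewise-linear map $\BS(k,\lambda)\mapsto\BS(k+1,\lambda)$, which comes from
the log-concavity of the binomial coefficients. In our proof the two slices
receive functions whose sum is exactly $f(j)+f(j+1)$, so the comparison is an
identity. Thresholds are in fact the best choice of $f$, by the Neyman--Pearson
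lemma, but the proof uses only that they are an allowed choice.
\end{remark}

\section{Conclusions}

The Hamming ball bound on adversarial risk, and with it Harper's inequality for
balls, follows from one induction with two cases. If one slice of the error
region is large, that slice alone accounts for the required growth. Otherwise
the comparison function can be divided linearly between the two slices.

The bound is exact at the volumes of Hamming balls. Between those volumes, the
exact minimum size of a neighborhood is governed by the Kruskal--Katona theorem
(see~\cite{KL}). It would be interesting to know whether a richer class of
comparison functions, still closed under averaging, captures some of this finer
behavior.

\begin{thebibliography}{99}

\bibitem{BL}
B.~Bollob\'as and I.~Leader.
Isoperimetric inequalities and fractional set systems.
\emph{J. Combin. Theory Ser. A}, 56(1):63--74, 1991.

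\bibitem{DMM}
D.~I. Diochnos, S.~Mahloujifar, and M.~Mahmoody.
Adversarial risk and robustness: General definitions and implications for the
uniform distribution.
In \emph{NeurIPS}, 2018. Numbering refers to the full version,
arXiv:1810.12272.

\bibitem{EGMM}
O.~Etesami, J.~Gao, S.~Mahloujifar, and M.~Mahmoody.
Polynomial-time targeted attacks on coin tossing for any number of corruptions.
In \emph{TCC}, 2021. Cryptology ePrint Archive, Paper 2021/1464.

\bibitem{EvenZohar}
C.~Even-Zohar.
On sums of generating sets in $\Z_2^n$.
arXiv:1108.4902, 2011.

\bibitem{Frankl}
P.~Frankl.
A lower bound on the size of a complex generated by an antichain.
\emph{Discrete Math.}, 76:51--56, 1989.

\bibitem{FF}
P.~Frankl and Z.~F\"uredi.
A short proof for a theorem of Harper about Hamming-spheres.
\emph{Discrete Math.}, 34(3):311--313, 1981.

\bibitem{Gilmer}
J.~Gilmer, L.~Metz, F.~Faghri, S.~S. Schoenholz, M.~Raghu, M.~Wattenberg, and
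I.~Goodfellow.
Adversarial spheres.
arXiv:1801.02774, 2018.

\bibitem{Harper}
L.~H. Harper.
Optimal numberings and isoperimetric problems on graphs.
\emph{J. Combin. Theory}, 1:385--393, 1966.

\bibitem{KL}
P.~Keevash and E.~Long.
Stability for vertex isoperimetry in the cube.
arXiv:1807.09618, 2018.

\bibitem{Leader}
I.~Leader.
Discrete isoperimetric inequalities.
In \emph{Probabilistic Combinatorics and Its Applications}, Proc. Sympos. Appl.
Math.~44, pages 57--80. AMS, 1991.

\bibitem{LR}
E.~L. Lehmann and J.~P. Romano.
\emph{Testing Statistical Hypotheses}.
Springer, third edition, 2005.

\bibitem{McDiarmid}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press,
1989.

\bibitem{Nigmatullin}
R.~G. Nigmatullin.
Some metric relations in the unit cube (in Russian).
\emph{Diskretny Analiz}, 9:47--58, 1967.

\bibitem{Szegedy}
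C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and
R.~Fergus.
Intriguing properties of neural networks.
In \emph{ICLR}, 2014.

\end{thebibliography}

\appendix
\section{Some Standard Facts}

These facts are used only for the numerical consequences. They play no part in
the proofs of Theorems~\ref{thm:risk} and~\ref{thm:rob}.

\begin{lemma}[Bounded differences~\cite{McDiarmid}]\label{lem:tails}
Let $n\ge1$, and suppose that $g\colon\bits^n\to\mathbb{R}$ changes by at most
$1$ when one bit is flipped. Under $U_n$, for every $s\ge0$, each of the events
$g\ge\Ex[g]+s$ and $g\le\Ex[g]-s$ has probability at most $e^{-2s^2/n}$. In
particular, this holds for $S_n$, whose mean is $n/2$.
\end{lemma}

\begin{lemma}\label{lem:clt}
Let $Z_n=(2S_n-n)/\sqrt n$. Then $\Pr[Z_n\le z]\to\Phi(z)$ uniformly in $z$.
Moreover, for fixed $z\le0$,
\[
\lim_{n\to\infty}\Ex[\max\{Z_n-z,0\}]\le-z+\Phi(z)\sqrt{\pi/2}.
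\]
\end{lemma}

\begin{proof}
The first statement is the central limit theorem. Since $\Ex[Z_n^2]=1$, the
$Z_n$ are uniformly integrable. So, with $G$ standard normal, the limit equals
\[
\Ex[\max\{G-z,0\}]=-z+\Ex[\max\{z-G,0\}]=-z+\int_{-\infty}^z\Phi(x)\,dx .
\]
Finally, for $x\le0$,
\[
\Phi(x)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(x-u)^2/2}\,du
\le\Phi'(x)\int_0^\infty e^{-u^2/2}\,du=\sqrt{\pi/2}\;\Phi'(x),
\]
and integrating over $x\le z$ gives the claim.
\end{proof}

\end{document}
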